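# Sharp Limits of Sampling-Based Reachability: Exact Constants, Horizon Effects, and Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reachable set can be estimated from the endpoints of randomly initialized trajectories. The best known upper and lower bounds on the number of endpoints needed for Hausdorff accuracy $r$ differ by a logarithm and by a factor exponential in the dimension $n$. We close both gaps. Let $M=(e^{LT}R/2r)^n$, where $L$ is the Lipschitz constant of the dynamics, $T$ the horizon and $R$ the scale of the initial set, and let $\rho$ bound the relative sampling density from below. First, at fine accuracy the minimax sample complexity lies between $\frac13$ and $7$ times $(M/\rho)\log(M/\delta)$, in every dimension $n\ge2$. Second, we compute its leading constant. For fixed confidence $1-\delta$ and $\rho<1$, the complexity is asymptotic to $(M/\rho)\log M$ when $LT$ is small, and to $(2-2/n)(M/\rho)\log M$ when $LT\ge2$. For standard initial sets and one-sided Lipschitz dynamics we find the constant at every horizon. Third, for $LT\ge2$, choosing initial states adaptively lowers the exponent from $n$ to $n-1$ and no further.

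## 1 Introduction

Safety verification asks which states a system can reach. When the dynamics are available only through a simulator, a natural approach is to propagate random initial states and build a set from the endpoints. A guarantee in Hausdorff distance then says that no reachable state is far from the estimate, and that no point of the estimate is far from being reachable.

Liu, Tabbara, Sibai and Mallada [1] bounded the cost of such a guarantee for Lipschitz dynamics and initial sets whose complement has positive reach. Their sequel [2] treats standard sets and one-sided Lipschitz dynamics. The upper and lower bounds differ by a factor $2\cdot8^n/\rho$ in [1] and $2\cdot4^n$ in [2], as well as by a logarithm. Thus even the base of the exponential was undetermined, as [2] points out. Neither lower bound applies to adaptive sampling.

**Contributions.**

1. **Dimension-free bounds.** For the families of both [1] and [2], we prove finite-sample bounds that match up to an absolute constant (Corollary 1).
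2. **Exact constants.** We find the leading constant for the family of [2] (Corollary 2), and for the family of [1] at short and long horizons (Theorem 3). For $n\ge3$ these last two constants differ. Given enough time, an autonomous flow can hide a small dent in the boundary, and a dent is harder to detect than an interior hole.
3. **Adaptive sampling.** For $LT\ge2$, the optimal number of adaptively chosen trajectories has order $(e^{LT}/r)^{n-1}$, even if derivatives of the flow are observed (Theorem 4).

**Closely related work.** The union-of-balls estimator is due to Devroye and Wise [3]. Its rate $(\log N/N)^{1/n}$ is classical [4], as is the use of many local alternatives to obtain a logarithm in a minimax bound [5]. Our first lower bounds combine that device with the punctured ball of [1] and the removed sector of [2]. The constants $1$ and $2-2/n$ are known for random coverage of a fixed domain, from Janson [6] in the interior and Penrose [7] up to a smooth boundary. Those results describe gaps in a sample. They do not decide whether an estimator can fill the gaps, and we show that this depends on the horizon. Propagating only the boundary of the initial set is an established technique [8], and boundary coverings appear in the convex-hull guarantees of Lew et al. [9]. The upper bound of Theorem 4 uses this idea; the main new part of that theorem is the lower bound.

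**Notation.** We write $\mathcal B_s(x)$ and $\mathcal B_s^\circ(x)$ for closed and open balls, $\mathcal B_s(A)=\{x:d(x,A)\le s\}$, $|A|$ for volume, $\omega_n=|\mathcal B_1(0)|$, and $d_H$ for Hausdorff distance. Points are split as $x=(x',x_n)\in\mathbb R^{n-1}\times\mathbb R$. An *$s$-net* of $A$ is a maximal subset with pairwise distances greater than $s$, so its closed $s$-balls cover $A$.

## 2 Problem Formulation

Consider $\dot x=F(x)$ on $\mathbb R^n$, with time-$T$ map $\Phi$ and reachable set $S_T=\Phi(S_0)$. Initial states $X_1,\dots,X_N$ are drawn independently from $P_0$. An estimator is a measurable set-valued function $\widehat S_N$ of the endpoints $Y_i=\Phi(X_i)$. Put $\mathcal Y=\{Y_1,\dots,Y_N\}$.

**Definition 1 (Problem families [1, 2]).** Both families consist of triples $(S_0,F,P_0)$ in which $S_0$ is bounded, $|S_0|=\omega_nR^n$, and $P_0$ has support $\overline{S_0}$ and a density at least $\rho/|S_0|$ a.e. on $S_0$, where $0<\rho\le1$.

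- In $\mathcal F$, the field $F$ is $L$-Lipschitz, $S_0$ is open, and $\operatorname{reach}(S_0^c)\ge r_0$. The last condition means that each point at distance less than $r_0$ from $S_0^c$ has a unique nearest point in $S_0^c$.
- In $\mathcal G$, the field $F$ is continuous and $\langle F(x)-F(y),x-y\rangle\le L\|x-y\|^2$, with $L\in\mathbb R$. The set $S_0$ is compact, has null boundary, and is *standard*: $|\mathcal B_s(x)\cap S_0|\ge\kappa\omega_ns^n$ for $x\in S_0$ and $s\le r_0$.

In both families $\Phi$ is $e^{LT}$-Lipschitz by Grönwall's inequality. In $\mathcal F$, so is $\Phi^{-1}$.

**Definition 2 (Minimax sample complexity).** $N^*(\mathcal F)$ is the least $N$ for which some estimator satisfies $d_H(S_T,\widehat S_N)\le r$ with probability at least $1-\delta$ on every instance of $\mathcal F$. We define $N^*(\mathcal G)$ in the same way.

The bounds are expressed through
$$h=2re^{-LT},\qquad M=(R/h)^n,\qquad \theta(t)=\frac{|\mathcal B_t(0)\cap\mathcal B_1(e_n)|}{\omega_nt^n}.$$

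**Assumption 1.** Throughout, $n\ge2$, $R\ge4r_0$ and $0<\delta\le1/4$. For $\mathcal G$ we also assume $0<\kappa\le\theta(r_0/R)$.

The condition $R\ge4r_0$ is that of [1, Theorem 2]. The condition on $\kappa$ says that a ball of radius $R$ is an admissible initial set. It holds for all the geometric parameters allowed in [2, Theorem 2].

In asymptotic statements, $n,R,r_0,\rho,\kappa$ are fixed and $M\to\infty$. This includes both $r\to0$ and $LT\to\infty$. Constants in $O(\cdot)$ never depend on $L,T,r,\delta$ or the instance.

## 3 Sharp Reachable Set Approximation

We begin with the geometry of the initial set, then give finite-sample bounds, and finally identify the constants.

### 3.1 Local Volume Bounds

Positive reach gives a local volume fraction close to $1/2$, in place of the fraction $2^{-n}$ used in [1]. It also limits the volume near the boundary.

**Proposition 1 (Local volume and boundary layer).** The function $\theta$ is nonincreasing, and $\frac12-\frac{t\sqrt n}{4}\le\theta(t)\le\frac12$. For every instance of $\mathcal F$ and $0<s\le r_0$:

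- (a) $S_0$ is a union of open balls of radius $r_0$, and $|\mathcal B_s(x)\cap S_0|\ge\theta(s/r_0)\,\omega_ns^n$ for all $x\in\overline{S_0}$;
- (b) $|\{x\in S_0:d(x,S_0^c)\le s\}|\le(ns/r_0)|S_0|$.

*Proof.* See Appendix A.1.

### 3.2 Sample Complexity Bounds

**Theorem 1 (Sampling upper bound).** If $h\le r_0$ and $0<\eta<1$, the estimator $\mathcal B_r(\mathcal Y)$ gives
$$N^*(\mathcal G)\le\left\lceil\frac{M}{(1-\eta)\rho\kappa}\left(\log\frac{M}{\kappa\delta}+n\log\frac{2n}{\eta}\right)\right\rceil .$$
The same bound holds for $N^*(\mathcal F)$ with $\kappa=\theta(h/r_0)$.

*Proof.* See Appendix A.2.

**Theorem 2 (Minimax lower bound).**

- (a) If $h<\min\{r_0,R/8\}$, then $\displaystyle N^*(\mathcal F)\ge\Big(\frac M\rho-1\Big)\log\frac{M}{8\cdot8^{n}\delta}$.
- (b) If $h<R/32$, then $\displaystyle N^*(\mathcal G)\ge\Big(\frac M{\rho\kappa}-1\Big)\log\frac{M}{8\cdot32^n\delta}$.

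*Proof.* See Appendix A.3.

**Corollary 1 (Dimension-free characterization).** If $h\le r_0/(16\sqrt n)$, then
$$\frac13\,\frac M\rho\log\frac M\delta\ \le\ N^*(\mathcal F)\ \le\ 7\,\frac M\rho\log\frac M\delta .$$
If $h\le\min\{r_0,2^{-10}R/\sqrt n\}$ and $M\ge1/\kappa$, the same inequalities hold for $N^*(\mathcal G)$ with $\rho\kappa$ in place of $\rho$.

**Corollary 2 (Exact constant for standard sets).** Uniformly in $L$, $T$ and $\delta$,
$$N^*(\mathcal G)=(1+o(1))\,\frac{M}{\rho\kappa}\log\frac M\delta .$$

*Proofs.* See Appendix A.3.

### 3.3 Exact Constants under Flow Distortion

In $\mathcal F$, a ball centered on the boundary may carry only half the mass of an interior ball, so it is more likely to be empty. Positive reach forbids cutting such a small half-ball out of a flat face of $S_0$. The question is whether the flow can make the cut instead.

**Theorem 3 (Exact constant under positive reach).**

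(a) *Long horizons.* Let $\rho<1$. Uniformly in $\delta$ and in $LT\ge2$,
$$N^*(\mathcal F)=(1+o(1))\,\frac{2M}{\rho}\left[\Big(1-\frac1n\Big)\log M+\log\frac1\delta\right].$$
The upper bound is attained by $\mathcal B_r(\mathcal Y)$, and it holds for every horizon and every $\rho\le1$. The lower bound holds even if the estimator knows $S_0$.

(b) *Short horizons.* There is $\tau_n>0$, depending only on $n$, such that for fixed $\delta$ and $\rho\le1$, uniformly in $LT\le\tau_n$,
$$N^*(\mathcal F)=(1+o(1))\,\frac M\rho\log M .$$

*Proof.* See Appendices A.2 and A.4 for (a), and A.5 for (b).

**Remark 1 (The plane).** For $n=2$ and fixed $\delta$, the upper bound in (a) meets Theorem 2(a). Hence $N^*(\mathcal F)\sim(M/\rho)\log M$ for every horizon and every $\rho\le1$.

*Table 1: Earlier bounds and the asymptotics proved here, for fixed $\delta$.*

| Family | Earlier lower bound | Earlier upper bound | This paper |
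|---|---|---|---|
| $\mathcal F$ [1], $LT\le\tau_n$ | $\frac M2\log\frac1{2\delta}$ | $\frac{8^nM}{\rho}\log\frac{16^nM}{\delta}$ | $\sim\frac M\rho\log M$ |
| $\mathcal F$ [1], $LT\ge2$, $\rho<1$ | as above | as above | $\sim(2-\frac2n)\frac M\rho\log M$ |
| $\mathcal G$ [2] | $\frac M{2\rho\kappa}\log\frac1{2\delta}$ | $\frac{4^nM}{\rho\kappa}\log\frac{8^nM}{\kappa\delta}$ | $\sim\frac M{\rho\kappa}\log M$ |

## 4 Algorithm Design

Suppose now that an algorithm knows $S_0$ but not $F$. It chooses $N$ initial states in $\mathbb R^n$ one after another, possibly at random. Each query returns the whole trajectory on $[0,T]$, together with all derivatives of the flow in the initial state that exist there. This model includes the gradient-based adversarial sampler tested in [1]. Let $N^{\rm ad}$ be the least budget that gives accuracy $r$ with probability at least $1-\delta$ for all pairs $(S_0,F)$ allowed in $\mathcal F$.

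**Theorem 4 (Adaptive sampling).** There are $c,C,M_0>0$, depending only on $n,R,r_0$, such that for $LT\ge2$ and $M\ge M_0$,
$$c\,(e^{LT}R/r)^{n-1}\le N^{\rm ad}\le C\,(e^{LT}R/r)^{n-1}.$$
The upper bound is attained by a deterministic, nonadaptive design on $\partial S_0$ that uses only the endpoint of each query.

*Proof.* See Appendix A.6.

## 5 Conclusion and Future Work

The cost of Hausdorff recovery from random endpoints is $(M/\rho)\log(M/\delta)$ up to absolute constants, so the base of the exponential is $e^{LT}R/2r$. Interior holes determine the leading constant at short horizons, and boundary dents determine it at long ones. Designing the initial states saves exactly one dimension. It would be interesting to know how the constant passes from $1$ to $2-2/n$.

## 6 Limitations

For $n\ge3$ we do not determine the constant for $\mathcal F$ when $\tau_n<LT<2$, or when $\rho=1$ and $LT>\tau_n$. In these cases our bounds place it between $1$ and $2-2/n$, for fixed $\delta$. The matching bounds concern fine accuracy and autonomous systems on $\mathbb R^n$. They are worst-case statements, and a particular system may be much easier.

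## Appendix A: Proofs and Auxiliary Results

### A.1 Local Volume and Boundary Layer

Write $K=S_0^c$. We use one fact about reach [10, Theorem 4.8(7)]. If $0<d(x,K)<r_0$, $a$ is the point of $K$ nearest to $x$, and $\nu=(x-a)/\|x-a\|$, then
$$\langle p-a,\nu\rangle\le\frac{\|p-a\|^2}{2r_0}\qquad\text{for all }p\in K.\tag{1}$$

*Proof of Proposition 1.* For $\xi$ uniform in the unit ball, $\theta(t)=\mathbb P(\xi_n\ge t\|\xi\|^2/2)$. This is nonincreasing in $t$, at most $1/2$, and at least $\mathbb P(\xi_n\ge t/2)$. The density of $\xi_n$ is at most $\omega_{n-1}/\omega_n\le\sqrt{(n+1)/(2\pi)}\le\sqrt n/2$, which gives the lower bound on $\theta$.

(a) Let $x\in S_0$. If $d(x,K)\ge r_0$, then $\mathcal B^\circ_{r_0}(x)\subseteq S_0$. Otherwise (1) gives $x\in\mathcal B^\circ_{r_0}(a+r_0\nu)\subseteq S_0$. By compactness, each point of $\overline{S_0}$ lies in the closure of an open $r_0$-ball contained in $S_0$. The volume bound follows because the intersection volume of two balls is nonincreasing in the distance between their centers.

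(b) This is a form of Kneser's inequality [11], and we include the argument. Write $S_0$ as a countable union of balls $\mathcal B^\circ_{r_0}(c_i)$. For the first $k$ centers, shrink each Voronoi cell toward its center by the factor $1-s/r_0$. Each cell is convex and so maps into itself. Hence
$$\Big|\bigcup_{i\le k}\mathcal B^\circ_{r_0-s}(c_i)\Big|\ge(1-s/r_0)^n\Big|\bigcup_{i\le k}\mathcal B^\circ_{r_0}(c_i)\Big|.$$
Every point of the left-hand union is farther than $s$ from $K$. Let $k\to\infty$ and use $(1-s/r_0)^n\ge1-ns/r_0$. ∎

The balls of radius $s/2$ about the points of an $s$-net are disjoint. Comparing volumes therefore gives the following for $\mathcal F$.

**Net bound.** For fixed $\varepsilon>0$, any subset of $\overline{S_0}$ with pairwise distances greater than $\varepsilon h$ has $O(M)$ points, of which $O(M^{1-1/n})$ lie within $h$ of $K$.

### A.2 Sample Complexity Upper Bounds

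Suppose every point of $S_0$ is within $h$ of some $X_i$. Then every point of $S_T$ is within $2r$ of $\mathcal Y$, hence within $r$ of $\mathcal B_r(\mathcal Y)$. Also $\mathcal B_r(\mathcal Y)\subseteq\mathcal B_r(S_T)$. So this estimator is $r$-accurate whenever each ball of radius $(1-\varepsilon)h$ about a point of an $\varepsilon h$-net of $S_0$ contains a sample.

*Proof of Theorem 1.* Take $\varepsilon=\eta/n$. The local volume fraction is at least $\kappa$ at all radii up to $h$. So the net has at most $(2n/\eta)^nM/\kappa$ points, and each ball has mass at least $\rho\kappa(1-\varepsilon)^n/M\ge(1-\eta)\rho\kappa/M$. The failure probability is at most
$$(2n/\eta)^n(M/\kappa)\exp\big(-(1-\eta)\rho\kappa N/M\big),$$
which is at most $\delta$ for the stated $N$. ∎

*Proof of the upper bound in Theorem 3(a).* Fix $\varepsilon\in(0,1)$. Balls about net points farther than $h$ from $K$ have mass at least $\rho(1-\varepsilon)^n/M$. For large $M$, the remaining balls have mass at least $\rho(1-\varepsilon)^{n+1}/(2M)$ by Proposition 1. Put $t=(1-\varepsilon)^{n+1}\rho N/M$. By the net bound, the failure probability is at most
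$$CMe^{-t}+CM^{1-1/n}e^{-t/2}$$
for a constant $C\ge1$. Since $2-2/n\ge1$, both terms are at most $\delta/2$ once $t\ge2\log(2CM^{1-1/n}/\delta)$. Let $M\to\infty$ and then $\varepsilon\to0$. ∎

### A.3 Sample Complexity Lower Bounds

Each of our i.i.d. lower bounds deletes one of many small pieces from a common measure.

**Lemma 1 (One missing piece).** Let $Q$ be a measure of total mass $1+q$, with $0<q<1$. Let $E_0,\dots,E_m$, $m\ge1$, be disjoint sets of $Q$-mass $q$. Suppose a family contains instances with endpoint laws $P^j=Q|_{E_j^c}$ whose reachable sets are pairwise more than $2r$ apart in $d_H$. Then
$$N^*\ge\Big(\frac1q-1\Big)\log\frac m{4\delta}.$$

*Proof.* Let $Z+1$ be the number of sets $E_i$ that contain no endpoint. The measure $(P^j)^N$ is the restriction of $Q^N$ to the event that $E_j$ is empty. Any output is $r$-accurate for at most one index. Hence
$$\sum_j(P^j)^N(\text{failure on }j)\ge\int Z\,\mathbf 1_{Z\ge1}\,dQ^N\ge\frac12\int(Z+1)\mathbf 1_{Z\ge1}\,dQ^N=\frac12\sum_j(P^j)^N(Z\ge1).$$
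Under each $(P^j)^N$, the variable $Z$ has mean $\zeta=m(1-q)^N$ and second moment $\zeta+m(m-1)(1-2q)^N\le\zeta+\zeta^2$. By Cauchy–Schwarz, $Z\ge1$ has probability at least $\zeta/(1+\zeta)$.

If $N$ is below the stated bound, then $\zeta\ge me^{-Nq/(1-q)}>4\delta$. Some instance then has failure probability greater than $2\delta/(1+4\delta)\ge\delta$. ∎

*Proof of Theorem 2.* In both parts $F(x)=Lx$, and $s>h$ is close enough to $h$ to satisfy the hypothesis imposed on $h$. We construct a set $\Omega$ and disjoint pieces $E_j\subset\Omega$ of equal volume. Each $\Omega\setminus E_j$ will be an admissible initial set, at distance $s$ from a point $a_j\in E_j$. The reachable sets are then pairwise at least $e^{LT}s>2r$ apart. Lemma 1 applies to the image under $x\mapsto e^{LT}x$ of
$$\frac{\rho}{\omega_nR^n}\,\mathrm{Leb}|_\Omega+(1-\rho)\,\mathrm{Unif}\Big(\Omega\setminus\bigcup_jE_j\Big),\qquad\text{with }q=\frac{\rho|E_j|}{\omega_nR^n}.$$
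The theorem then follows from $m\ge(m+1)/2$ on letting $s\downarrow h$.

(a) Let $a_0,\dots,a_m$ be a $2s$-net of $\mathcal B_{R/4}(0)$, so $m+1\ge(R/8s)^n>1$. Take $E_j=\mathcal B_s(a_j)$ and $\Omega=\mathcal B^\circ_{\bar R}(0)$, where $\bar R^n=R^n+s^n$. Both $E_j$ and $\Omega^c$ have reach at least $r_0$, and they are at least $R/2\ge2r_0$ apart. No point is closer than $r_0$ to both, so their union has reach at least $r_0$. Here $q=\rho(s/R)^n$.

(b) Let $a_0,\dots,a_m$ be an $8s$-net of $\mathcal B_{R/4}(0)$, so $m+1\ge(R/32s)^n>1$. Call the balls $\mathcal B^\circ_s(a_j)$ *holes*. Let $\mathcal C$ be a closed convex circular cone that occupies the fraction $\kappa\le1/2$ of the unit ball. Put
$$E_j=\mathcal B^\circ_s(a_j)\cap(a_j+\mathcal C),\qquad\Omega=\Big(\mathcal B_{\bar R}(0)\setminus\bigcup_j\mathcal B^\circ_s(a_j)\Big)\cup\bigcup_jE_j,$$
with $\bar R\ge R$ chosen so that $|\Omega\setminus E_j|=\omega_nR^n$. Then $q=\rho\kappa(s/R)^n$, and $\Omega\setminus E_j$ is compact with null boundary.

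To check standardness, take $x\in\Omega\setminus E_j$ and $t\le r_0$. If $\mathcal B_t(x)$ meets no hole, the occupied fraction of this ball is at least $\theta(t/\bar R)\ge\kappa$. Otherwise $\mathcal B_t(x)\subseteq\mathcal B_R(0)$, and there are two cases.

- *The ball meets exactly one hole.* If $x$ is outside that hole, a half-ball at $x$ avoids it. If $x$ is inside, then $(x+\mathcal C)\cap\mathcal B_t(x)\subseteq\Omega\setminus E_j$. Either way the fraction is at least $\kappa$.
- *The ball meets several holes.* Then $t\ge3s$. The balls of radius $4s$ about their centers are disjoint and lie in $\mathcal B_{t+5s}(x)$. So these holes occupy a fraction at most $((t+5s)/4t)^n\le(2/3)^n<1/2$. ∎

*Proof of Corollary 1.* In both cases $M\ge(64\sqrt n)^n\ge2^{13}$. Take $\eta=1/32$ in Theorem 1. For $\mathcal F$ we have $\kappa\ge31/64$ and $(64n)^n/\kappa\le M^2$, so the expression under the ceiling is at most $6.4(M/\rho)\log(M/\delta)$. For $\mathcal G$ we have $(64n)^n/\kappa\le M^3$, so it is at most $4.2(M/\rho\kappa)\log(M/\delta)$. This gives the upper bounds.

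For the lower bounds, $8^n\le\sqrt M$ in the first case and $32^n\le\sqrt M$ in the second. Since $\delta\le1/4$ and $M/\delta\ge2^{15}$, the logarithm in Theorem 2 is at least $\frac12\log\frac M\delta-\log4\ge\frac{11}{30}\log\frac M\delta$. Finally, $\frac{11}{30}(1-2^{-13})>\frac13$. ∎

*Proof of Corollary 2.* Let $M\to\infty$ in Theorems 1 and 2(b), and then let $\eta\to0$. ∎

### A.4 Boundary Dents and the Long-Horizon Lower Bound

We use a single initial set with a flat top face:
$$S_0=\{x:d(x,D)<r_0\},\qquad D=\{(x',0):\|x'\|\le a\},$$
where $a>0$ is chosen so that $|S_0|=\omega_nR^n$. To see that it is admissible, take $x\in S_0\setminus D$ with nearest point $p\in D$. The ball $\mathcal B^\circ_{r_0}(p)$ lies in $S_0$. The unique point of its complement nearest to $x$ lies in $S_0^c$, because $D$ is convex. So $x$ has a unique nearest point in $S_0^c$. Points of $D$ are at distance at least $r_0$ from $S_0^c$, so $\operatorname{reach}(S_0^c)\ge r_0$.

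**Lemma 2 (Dents).** Fix $\varepsilon\in(0,1)$. There are $c,M_0>0$ such that the following holds whenever $LT\ge2$ and $M\ge M_0$. There exist $L$-Lipschitz fields $F,F_0,\dots,F_m$, with $m\ge cM^{1-1/n}$ and time-$T$ maps $\Phi,\Phi_0,\dots,\Phi_m$, disjoint Borel sets $U_j$, and Borel sets $E_j\subseteq U_j\cap\Omega$, where $\Omega=\Phi(S_0)$, such that:

- (i) $U_j$ and its complement are invariant under the flow of $F$, the difference $F_j-F$ has compact support contained in $U_j$, and $|S_0\cap\bigcup_jU_j|\le\varepsilon|S_0|$;
- (ii) $\Phi_j(S_0)=\Omega\setminus E_j$, and some point of $\overline{E_j}$ is farther than $2r$ from this set;
- (iii) $|\Phi^{-1}(E_j)|/|S_0|$ is positive, independent of $j$, and at most $e^{13n\varepsilon}/(2M)$.

By (i), $\Phi_j=\Phi$ outside $U_j$, and so $\Phi_j(U_j)=U_j$. By (ii), the sets $\Phi_j(S_0)$ are pairwise more than $2r$ apart in $d_H$.

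*Proof.* Choose a Lipschitz function $g$ on $\mathbb R^{n-1}$ that vanishes for $\|w\|\ge2$ and satisfies
$$g(w)\ge\sqrt{(1-\|w\|^2)_+},\qquad\int g\le e^\varepsilon\omega_n/2.$$
Choose $J\ge3$ with $6\operatorname{Lip}(g)\le\varepsilon J$, and put $\tau=3\log J+10$. We treat $LT\le\tau$ and $LT>\tau$ separately.

**Case 1: $2\le LT\le\tau$.** Put $s=2re^\varepsilon$, so that $s=O(h)$. Let $p_0,\dots,p_m$ be a $6s$-net of the disc $\{(x',r_0):\|x'\|\le a/2\}$. Then $m+1\ge(a/12s)^{n-1}$. Let $U_j=\mathcal B_{3s}(p_j)$. For large $M$, the set $S_0\cap U_j$ is the lower half of $U_j$, and these halves have total volume $O(s)\le\varepsilon|S_0|$.

*The reference field.* Let $F=0$ outside the sets $U_j$. In $U_j$, let $F$ point away from $p_j$, with magnitude $L\min\{t,(2s-t)_+\}$ at distance $t$. This field is $L$-Lipschitz, and its flow preserves $S_0$, so $\Omega=S_0$. Put $E_j=S_0\cap\mathcal B_s(p_j)$. Its preimage is a half-ball of radius $se^{-LT}=e^\varepsilon h$, which gives (iii).

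*The denting field.* On $\{x_n\le0\}$ write $x=e_n+\varrho\,\omega$ with $\varrho>0$ and $\|\omega\|=1$. Let $\vartheta$ be the angle between $\omega$ and $-e_n$. In these coordinates the half-space is $\{\varrho\ge\sec\vartheta\}$ and the unit ball is $\{\varrho\le2\cos\vartheta\}$. Define
$$G(x)=v(\vartheta)\chi(\varrho)\,\omega,\qquad v=(2\cos\vartheta-\sec\vartheta)_+,\qquad\chi=\min\{1,(3-\varrho)_+\}.$$
Splitting the derivative into radial and angular parts gives, almost everywhere,
$$\|DG\|^2\le v^2\chi'^2+(v^2+v'^2)/\varrho^2.$$
We have $0\le v\le1$, and $v=0$ for $\vartheta\ge\pi/4$. For $\vartheta<\pi/4$,
$$(v^2+v'^2)\cos^2\vartheta=\cos^22\vartheta+(\sin2\vartheta+\tan\vartheta)^2=1+4\sin^2\vartheta+\tan^2\vartheta\le4.$$
Hence $\|DG\|^2\le4$ for $\varrho<2$, and $\|DG\|^2\le1+8/4$ for $\varrho>2$. Extend $G$ by $G(x',x_n)=G(x',-|x_n|)$. It is then $2$-Lipschitz on $\mathbb R^n$ and vanishes for $\|x\|\ge3$.

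In the lower half-space, the flow of $G$ moves points outward along the rays from $e_n$. The point $\varrho=\sec\vartheta$ moves at speed $v$ and reaches $\max\{\sec\vartheta,2\cos\vartheta\}$ at time one. So the time-one map sends $\{x_n<0\}$ onto $\{x_n<0\}\setminus\mathcal B_1(0)$.

Let $F_j(x)=(s/T)\,G((x-p_j)/s)$ on $U_j$, and $F_j=F$ elsewhere. Both pieces vanish on $\partial U_j$ and $2/T\le L$, so $F_j$ is $L$-Lipschitz. Properties (i) and (ii) follow, with $p_j$ as the distant point.

**Case 2: $LT>\tau$.** The previous construction has only about $r^{-(n-1)}$ sites, which is too few when $LT$ is large. We now work in thin cones. The flow first makes a wide, shallow dent and then squeezes it sideways. Neither step uses much of the Lipschitz budget.

Put
$$\lambda=L-10\varepsilon/T,\qquad\ell=\lambda T\ge3\log J,\qquad F(x)=\lambda x,\qquad\sigma=e^{12\varepsilon}h/r_0.$$
On $\{x_n>0\}$ use the coordinates $u=x'/x_n$ and $z=\log(x_n/r_0)$, in which $F$ reads $\dot u=0$, $\dot z=\lambda$. Fix $0<u_*\le\min\{a/r_0,\varepsilon/(6\log J)\}$ so small that the cone $\{\|u\|\le u_*\}$ contains at most the fraction $\varepsilon$ of $S_0$. Within this cone, $S_0=\{z<0\}$ and $\Omega=\{z<\ell\}$.

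Let $\psi(t)=t\log J$ on $[0,2J]$. Beyond $2J$, let $\psi$ decrease with slope $-\varepsilon$ until it vanishes at some $J'$, and let it be zero afterwards. Put $V(w)=-\psi(\|w\|)\,w/\|w\|$ on $\mathbb R^{n-1}$. Then $DV$ is symmetric with eigenvalues in $[-\log J,\varepsilon]$. The time-one map $\Psi$ of $V$ is a bijection that equals $w\mapsto w/J$ on $\{\|w\|\le2J\}$. Consequently
$$g(w/J)=g(\Psi(w))\quad\text{for all }w,\tag{2}$$
both sides being zero when $\|w\|>2J$.

Let $u_0,\dots,u_m$ be a $2J'\sigma$-net of $\{\|u\|\le u_*/2\}$, so $m+1\ge(u_*/4J'\sigma)^{n-1}$. For a given $j$, write $w=(u-u_j)/\sigma$ and $U_j=\{x_n>0,\ \|w\|\le J'\}$. These cones are disjoint, and for large $M$ they lie in $\{\|u\|\le u_*\}$. Let $\beta$ be the tent function on $[0,1/3]$ of height $6$, so $\int\beta=1$. Define $F_j=F$ outside $U_j$, and define it inside $U_j$ by
$$\dot u=\alpha:=\frac\sigma T\,\beta\Big(\frac z\ell-\frac13\Big)V(w),\qquad\dot z=\lambda+b:=\frac{\lambda}{1+\frac\sigma\ell\,\beta(z/\ell)\,g(w/J)}.$$
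Then (i) holds.

*Lipschitz constant.* In Cartesian coordinates, $F_j-F=x_n\Pi(u,z)$ with $\Pi=(\alpha+bu,\,b)$. This is locally Lipschitz, and almost everywhere
$$D(F_j-F)\,\xi=\xi_n(\Pi+\partial_z\Pi)+\partial_u\Pi\,(\xi'-\xi_nu).$$
The quantities $\alpha,b,\partial_z\alpha,\partial_zb$ are $O(\sigma)/T$. Also $\|\partial_ub\|\le6\operatorname{Lip}(g)/(JT)\le\varepsilon/T$. The matrix $\partial_u\alpha$ is symmetric with eigenvalues in $[-6(\log J)/T,\ 6\varepsilon/T]$. So for large $M$,
$$DF_j=\begin{pmatrix}\lambda I+\partial_u\alpha&0\\0&\lambda\end{pmatrix}+\mathcal E,\qquad\|\mathcal E\|\le\|u\|\,\|\partial_u\alpha\|+(1+\|u\|^2)\|\partial_ub\|+\frac{O(\sigma)}T\le\frac{4\varepsilon}T .$$
Because $\ell\ge3\log J$, the block matrix has eigenvalues in $[-\lambda,\lambda+6\varepsilon/T]$. Hence $\|DF_j\|\le\lambda+10\varepsilon/T=L$.

*The image of $S_0$.* Every orbit in $U_j$ crosses $\{z=0\}$ exactly once, say at $w=w_0$. From there it passes through three stages.

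1. On $0\le z\le\ell/3$, the coordinate $w$ is constant, and the orbit is delayed by the time $\sigma g(w_0/J)/\lambda$.
2. On $\ell/3\le z\le2\ell/3$, we have $\dot z=\lambda$, and $w$ moves to $\Psi(w_0)$.
3. Afterwards, $\dot z=\lambda$ and $w$ is constant.

For large $M$ we have $\sigma\max g<\ell/3$. By (2), at time $T$ after the crossing the orbit is at $z=\ell-\sigma g(w)$. The set $\Phi_j(S_0)$ contains exactly the earlier points of the orbit. Thus $\Phi_j(S_0)=\Omega\setminus E_j$, where
$$E_j=\{x\in U_j:\ \ell-\sigma g(w)\le z<\ell\}.$$

*Depth.* Put $H=r_0e^\ell$, so that $\sigma H=2re^{2\varepsilon}$, and let $y_j=H\,(u_j,1)\in\overline{E_j}$. The derivative of $x\mapsto(u,z)$ has norm at most $(1+\|u\|)/x_n$. For large $M$ this is at most $e^\varepsilon/H$ on $\mathcal B_{\sigma H}(y_j)$. So a point of $\Omega$ within $2re^\varepsilon$ of $y_j$ satisfies $\|w\|^2+(\ell-z)^2/\sigma^2\le1$ and $z<\ell$. It therefore lies in $E_j$, which proves (ii).

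*Volume.* Since $dx=r_0^ne^{nz}\,du\,dz$, the volume $|E_j|$ is independent of $j$ and at most $H^n\sigma^n\int g$. Dividing by $e^{n\ell}\omega_nR^n$ gives at most $e^{(12n+1)\varepsilon}/(2M)$, which proves (iii). ∎

*Proof of the lower bound in Theorem 3(a).* Apply Lemma 2 with $\varepsilon\le1-\rho$. Let $\mu$ and $\mu_j$ be the images of $\mathrm{Unif}(S_0)$ under $\Phi$ and $\Phi_j$. They agree outside $U_j$, and $\sum_j\mu_j(U_j)\le\varepsilon$. Put $q=\rho\mu(E_j)$ and
$$Q=\rho\mu+\rho\sum_j\mu_j|_{U_j}+Q',$$
where $Q'$ is the multiple of Lebesgue measure on $\Omega\setminus\bigcup_jU_j$ that brings the total mass to $1+q$. This multiple is nonnegative because $\rho+\rho\varepsilon\le1$.

Since $\mu_j(E_j)=0$, we have $Q(E_j)=q$. The probability measure $P^j=Q|_{E_j^c}$ is concentrated on $\Phi_j(S_0)$ and dominates $\rho\mu_j$. All the flow maps are bi-Lipschitz. Hence the image of $P^j$ under $\Phi_j^{-1}$ is an absolutely continuous law on $S_0$ that dominates $\rho\,\mathrm{Unif}(S_0)$. It is therefore an admissible initial law, and its endpoint law under $F_j$ is $P^j$. Lemma 1 gives
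$$N^*(\mathcal F)\ge\Big(\frac{2M}{\rho}e^{-13n\varepsilon}-1\Big)\log\frac{cM^{1-1/n}}{4\delta}.$$
Let $M\to\infty$ and then $\varepsilon\to0$. ∎

### A.5 Short Horizons

*Proof of Theorem 3(b).* The lower bound is Theorem 2(a). For the upper bound we use the fact that $K_T=S_T^c$ is locally almost convex, which allows gaps at the boundary to be filled.

Rescale so that $h=1$. Then $r\ge1/2$, and $r_0\to\infty$ with $R/r_0$ fixed. Fix $\varepsilon\in(0,1)$ and let $N\ge(1+\varepsilon)(M/\rho)\log M$. "With high probability" means with probability tending to one, uniformly over instances. Set
$$c=\frac1{160n^2},\qquad\gamma=\frac c{10},\qquad k=\lceil8(6/c)^n\rceil,\qquad A=40k,\qquad\tau_n=\log\Big(1+\frac\gamma{20A}\Big).$$
For $LT\le\tau_n$, Grönwall's inequality gives
$$\operatorname{Lip}(\Phi-\mathrm{id})\le e^{LT}-1\le\frac{\gamma}{20A},\qquad\operatorname{Lip}(\Phi^{\pm1})\le2.\tag{3}$$

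**The estimator.** Let $W$ be the set of $y$ for which there exist $v_1,\dots,v_k\in\mathcal B_{2A}(y)$, pairwise at least $1$ apart, such that for every $i$:

- $d(v_i,\mathcal Y)\ge c$;
- the segment $[y,(y+v_i)/2]$ meets $\mathcal B_{1/5}(\mathcal Y)$.

Take $\widehat S_N=\mathcal B_r(\mathcal Y)\cup W$. This set is compact and depends semialgebraically, hence measurably, on the data.

**Step 1: Local convexity.** For large $M$ and every $v\in\mathbb R^n$,
$$\mathcal B_{2\gamma}(v)\subseteq\operatorname{conv}\big(K_T\cap\mathcal B_{4A}(v)\big)\ \Longrightarrow\ v\notin\overline{S_T}.\tag{4}$$
Indeed, let $v=\Phi(x)$ with $x\in\overline{S_0}$. By Proposition 1(a), $x$ lies on the boundary of an open ball of radius $r_0/2$ contained in $S_0$. If $\nu$ is the inner normal of that ball at $x$, then $\langle p-x,\nu\rangle\le\|p-x\|^2/r_0$ for $p\in K$. By (3), on $K_T\cap\mathcal B_{4A}(v)$ we have $\langle\cdot-v,\nu\rangle\le64A^2/r_0+2\gamma/5\le\gamma$. So the convex hull omits $v+2\gamma\nu$.

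**Step 2: No large empty region.** With high probability:

> **(H)** Among any $k$ points of $S_T$ with pairwise distances in $[1,4A]$, at least one is at distance less than $c$ from $\mathcal Y$.

To prove this, round the preimages of the points to a $(c/6)$-net of $S_0$. The resulting $k$-tuples have bounded diameter, so there are $O(M)$ of them. For each tuple, the balls of radius $c/6$ about its points are disjoint, with total mass at least $k\rho(c/6)^n/(4M)\ge2\rho/M$. So, except with probability $O(M)\cdot M^{-2}$, each such union of balls contains some $X_i$. By (3), $Y_i$ is then within $2c/3$ of one of the given points.

**Step 3: The outer error.** Assume (H), and suppose that $y\in W$ has $d(y,S_T)>1/2$. Then $\mathcal B_{1/2}(y)\subseteq K_T$, and by (H) some $v_i$ lies in $K_T$. The convex hull of this ball and this point contains the $1/4$-neighborhood of $[y,(y+v_i)/2]$. By (4), no endpoint is within $1/5$ of that segment, a contradiction. Hence $\widehat S_N\subseteq\mathcal B_r(S_T)$.

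**Step 4: Uncovered points.** Call $x\in S_0$ *uncovered* if $\mathcal B_1(x)$ contains no $X_i$. When $d(x,K)\le1$, let $a$ and $\nu$ be as in (1). With high probability, every uncovered $x$ satisfies both of the following.

> **(U1)** $|\mathcal B_1(x)\cap K|\ge\omega_n/(2n)$.
>
> **(U2)** Some $p\in K$ has $\big|\|p-a\|-A\big|\le\gamma$ and $\langle p-a,\nu\rangle\ge-\gamma$.

For (U1), choose $t<1$ with $(1+\varepsilon)t^n>1$, and consider the $t$-balls about a $(1-t)$-net of $S_0$. There are $O(M)$ of them contained in $S_0$, and each is empty with probability at most $M^{-(1+\varepsilon)t^n}$. There are $O(M^{1-1/n})$ others. Any of these with at least the fraction $1-1/n$ of its volume in $S_0$ is empty with probability at most $M^{-(1+\varepsilon)t^n(1-1/n)}$. So, with high probability, every empty ball has volume at least $\omega_nt^n/n>\omega_n/(2n)$ in $K$. If $x$ is uncovered, then $\mathcal B_1(x)$ contains such a ball.

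For (U2), put $\eta=\gamma/(3A)$. Take two points $x_1,x_2\in S_0$ within distance $1$ of $K$, with associated $a_i,\nu_i$, and suppose that
$$\|\nu_1-\nu_2\|\le\eta,\qquad A\le\Delta:=\|a_2-a_1\|\le\eta r_0.$$
We claim that $x_1$ satisfies (U2). Let $e=(a_2-a_1)/\Delta$. Inequality (1) at $a_2$ gives $\langle e,\nu_2\rangle\ge-\eta/2$, so $\langle e,\nu_1\rangle\ge-2\eta$. Let $p$ be the point of $K$ nearest to $a_1+Ae$, at distance $d\le A<r_0$. If $d>0$, apply (1) at $p$ to the points $a_1$ and $a_2$, and average with weights $1-A/\Delta$ and $A/\Delta$. This gives $d\le(d^2+A\Delta)/(2r_0)$, so $d\le A\Delta/r_0\le A\eta$. Hence $\langle p-a_1,\nu_1\rangle\ge-3A\eta=-\gamma$, and the claim follows.

Now partition the unit sphere into $O(1)$ sets of diameter at most $\eta$, and $\overline{S_0}$ into $O(1)$ sets of diameter at most $\eta r_0$. The second partition exists by Proposition 1(a). Classify the points that violate (U2) by the parts containing their $\nu$ and their $a$. By the claim, each class has diameter at most $A+2$. So all violating points are covered by $O(1)$ balls of radius $1/2$ centered in $S_0$. Each ball has mass at least $2^{-n-2}\rho/M$, so with high probability each contains a sample. Then no violating point is uncovered.

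**Step 5: The inner error.** Assume the events of Steps 2 and 4. Let $y=\Phi(x)$ with $x\in S_0$. If $x$ is not uncovered, then $d(y,\mathcal B_r(\mathcal Y))\le r$. Suppose that $x$ is uncovered. We show that $y\in W$.

The inradius of a convex body is at least its volume divided by its surface area. The body $\operatorname{conv}(K\cap\mathcal B_1(x))$ has surface area at most $n\omega_n$, so by (U1) it contains a ball of radius $1/(2n^2)=80c$. By (3), on $\mathcal B_1(x)$ the map $\Phi$ is within $\gamma$ of the translation by $y-x$. Comparing support functions gives a point $b$ with
$$\|b-y\|\le1,\qquad\mathcal B_{40c}(b)\subseteq\operatorname{conv}\big(K_T\cap\mathcal B_2(y)\big).$$

Define the height $f(\cdot)=\langle\cdot-\Phi(a),\nu\rangle$, and take $p$ from (U2). For large $M$, (1) and (3) give
$$f\le\gamma\ \text{ on }K_T\cap\mathcal B_{2A}(y),\qquad f(y)\ge0,\qquad f(b)\ge-1,\qquad f(\Phi(p))\ge-2\gamma,$$
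and also $A-2\le\|\Phi(p)-y\|\le A+2$.

The segment $\{tb+(1-t)\Phi(p):1/20\le t\le1/10\}$ has length at least $k$. Choose $v_1,\dots,v_k$ on it with unit spacing. Each ball $\mathcal B_{2c}(v_i)$ lies in $\operatorname{conv}(K_T\cap\mathcal B_{A+2}(y))$, so (4) gives $d(v_i,\mathcal Y)\ge c$.

Moreover $f(v_i)\ge-1/10-2\gamma$, so $f\ge-1/20-\gamma$ on $[y,(y+v_i)/2]$. Translate this segment by $\nu/10$. The translate lies in $\mathcal B_{2A}(y)$ and has $f>\gamma$, so it lies in $S_T$. Its length is at least $k$, so by (H) it comes within $c$ of $\mathcal Y$. The original segment therefore comes within $1/10+c<1/5$ of $\mathcal Y$. Thus $y\in W$.

Steps 3 and 5 give $d_H(S_T,\widehat S_N)\le r$ with high probability. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.6 Adaptive Sampling

*Proof of Theorem 4.* **Lower bound.** Apply Lemma 2 with $\varepsilon=1/2$. Fix the algorithm's random seed and run it on the reference field $F$. Its $N$ queries lie in at most $N$ of the disjoint sets $U_j$.

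For any other $j$, each queried trajectory is compact and disjoint from the compact support of $F_j-F$. So it and all nearby trajectories are the same under $F_j$, and the algorithm returns the same output on $F_j$ as on $F$. That output is $r$-accurate for at most one $j$. Hence, for every seed, the algorithm fails on at least $m-N$ of the $m+1$ fields. Averaging over the seed gives $m-N\le\delta(m+1)$. Therefore $N\ge m/2\ge cM^{1-1/n}/2$.

**Upper bound.** Query the points $X_i$ of an $(h/8)$-net of $\partial S_0$. By the net bound there are $O(M^{1-1/n})$ of them. Take a continuous partition of unity $(\chi_i)$ on $\partial S_0$ with $\chi_i$ supported in $\mathcal B_{h/4}(X_i)$, and put $\widetilde\Phi=\sum_i\chi_iY_i$. Then $\|\widetilde\Phi-\Phi\|\le e^{LT}h/4=r/2$ on $\partial S_0$. Output
$$\widehat S=\widetilde\Phi(\partial S_0)\cup\{y\notin\widetilde\Phi(\partial S_0):\deg(\widetilde\Phi,S_0,y)\ne0\},$$
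where $\deg$ is the Brouwer degree, which depends only on boundary values.

If $d(y,\Phi(\partial S_0))>r/2$, the linear homotopy from $\widetilde\Phi$ to $\Phi$ avoids $y$ on $\partial S_0$, so the two degrees agree. As $\Phi$ is a homeomorphism, its degree is nonzero exactly on $S_T$. Thus such a $y$ lies in $\widehat S$ if and only if it lies in $S_T$. Every other $y$ is within $r/2$ of $S_T$ and within $r$ of $\widetilde\Phi(\partial S_0)\subseteq\widehat S$. Hence $d_H(S_T,\widehat S)\le r$. ∎
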